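\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand{\bluebox}[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\weakly}{\rightharpoonup}
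\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}

\title{\textsf{Monomials as firmly nonexpansive iterates:\\
a short proof that Ces\`aro means\\ may converge only weakly}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2026, Bauschke and Tung constructed a firmly nonexpansive mapping on Hilbert
space with an orbit whose Ces\`aro means converge weakly to the unique fixed
point while keeping a positive distance from it. Their proof samples a Gaussian
curve along a mesh and rests on a chain of exponential estimates.

We show that the terms of the binomial series of $(1-t)^{-3/2}$, viewed in
$L^2[0,1]$, form such an orbit. Firm nonexpansiveness is checked by subtracting
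two fractions. We also give short proofs of the Bauschke--Tung results for
Gaussian orbits, under a weaker assumption on the mesh. In particular, a closed
formula replaces their recursive construction of oscillating means.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{empheq}[box=\bluebox]{equation}
\text{$\bX$ is a real Hilbert space of infinite dimension.}
\end{empheq}
A mapping $\bT\colon\bD\to\bX$, where $\bD\subseteq\bX$, is
\emph{firmly nonexpansive} if
\begin{equation}\label{e:firm}
(\forall \bx,\bz\in\bD)\quad
\scal{\bT\bx-\bT\bz}{(\bx-\bT\bx)-(\bz-\bT\bz)}\geq 0.
\end{equation}
If $\bD=\bX$ and $\bT$ has a fixed point, then every orbit
$\bx_n=\bT^{n-1}\bx_1$ converges weakly. Genel and Lindenstrauss \cite{GL} found
an orbit that does not converge in norm. One may hope to do better with the
\emph{Ces\`aro means}, which we always denote by
\begin{equation}
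\by_n:=\frac1n\sum_{k=1}^n\bx_k.
\end{equation}
For nonexpansive mappings with a fixed point, the means converge weakly (Baillon
\cite{Baillon}). They converge strongly when the mapping is linear (von Neumann's
mean ergodic theorem; see \cite[Section~144]{RN}), but not in general (Krengel
and Lin \cite{KL}). Bauschke and Tung proved that firm nonexpansiveness is no
substitute for linearity:

\begin{example}[Bauschke--Tung]\label{ex:BT}
{\rm (See \cite[Theorem~7.1 and Example~7.4]{BT}.)}
There are a firmly nonexpansive $\bT\colon\bX\to\bX$ and a sequence
$(\bx_n)_{n\geq1}$ such that
\begin{equation}\label{e:orbit}
(\forall n\geq1)\;\;\bT\bx_n=\bx_{n+1},\qquad
\Fix\bT=\{\bzero\},\qquad
\cran\bT=\cconv\{\bx_n\}_{n\geq2},
\end{equation}
and such that both $(\bx_n)_{n\geq1}$ and $(\by_n)_{n\geq1}$ converge weakly to
$\bzero$ but are bounded away from $\bzero$.
\end{example}

\emph{Our aim is to prove this result by an exact computation with monomials.}
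We also recover the other main results of \cite{BT}. Specifically:
\begin{itemize}[itemsep=0pt]
\item[\bf R1] The functions $1,\ \frac32t,\ \frac{15}{8}t^2,\ \frac{35}{16}t^3,\ldots$
in $L^2[0,1]$ have all the properties in Example~\ref{ex:BT}, with
$\|\by_n\|>\frac12$ for every $n$ (see Theorem~\ref{t:main}).
\item[\bf R2] The theorem on Gaussian orbits \cite[Theorem~7.1]{BT} holds for a
larger class of meshes, and its key estimate follows directly from
$\exp(s)\geq1+s$ (see Theorem~\ref{t:gauss}).
\item[\bf R3] Whether the means of a Gaussian orbit stay away from $\bzero$,
converge strongly, or oscillate can be read off from one scalar sequence. Each
case occurs for a mesh given in closed form (see Proposition~\ref{p:means} and
Example~\ref{ex:three}).
\end{itemize}

Section~\ref{s:motiv} explains the choice of the monomials.
Section~\ref{s:aux} contains a criterion for a sequence to be an orbit, which we
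verify in Section~\ref{s:seq}. In Section~\ref{s:main}, we deduce \textbf{R1}
and compare it with earlier work. Section~\ref{s:gauss}, which is not needed for
\textbf{R1}, is devoted to \textbf{R2} and \textbf{R3}.

No result of \cite{BT} is assumed. For unexplained notation, see \cite{BC}.

\section{Motivation and the Hilbert matrix}\label{s:motiv}

We need vectors that tend weakly to $\bzero$, but turn so slowly that averaging
causes little cancellation. Normalized monomials in $L^2[0,1]$ are natural
candidates: their mass concentrates at $t=1$, while the angle between $t^n$ and
$t^{2n}$ stays small. The space $\bX$ contains a linearly isometric copy of
$L^2[0,1]$. Let $\bp_n\in\bX$ correspond to $t\mapsto t^{n-1}$. The Gram matrix
of these vectors is the Hilbert matrix:
\begin{empheq}[box=\bluebox]{equation}\label{e:hilbert}
(\forall m,n\geq1)\quad \scal{\bp_m}{\bp_n}=\frac1{m+n-1}.
\end{empheq}
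We look for an orbit of the form $\bx_n=c_n\bp_n$ with $c_n>0$. Following
\cite[Section~2]{BT}, we ask for equality in \eqref{e:firm} when $\bx=\bx_n$ and
$\bz$ is the intended fixed point $\bzero$. This means
$\scal{\bx_{n+1}}{\bx_n-\bx_{n+1}}=0$, that is, $c_n/(2n)=c_{n+1}/(2n+1)$.
Up to scaling, there is thus just one candidate, and we will see that it works.

\section{Auxiliary results}\label{s:aux}

As in \cite{GL} and \cite{BT}, we prescribe the mapping on one orbit and then
apply a standard extension theorem.

\begin{fact}[Kirszbraun--Valentine theorem with localized range]\label{f:ext}
{\rm (See \cite[Corollary~5]{B07}.)}
Let $\varnothing\neq\bD\subseteq\bX$. Every firmly nonexpansive
$\bT_0\colon\bD\to\bX$ has a firmly nonexpansive extension $\bT\colon\bX\to\bX$
with $\ran\bT\subseteq\cconv\ran\bT_0$.
\end{fact}

Such an extension satisfies $\cran\bT=\cconv\ran\bT_0$, because it is maximally
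monotone and so the closure of its range is convex \cite[Corollary~21.14]{BC}.

The next lemma puts the extension step of \cite[Lemma~6.4 and Theorem~7.1]{BT}
in abstract form. The argument is theirs, and we give it in full.

\begin{lemma}[orbit criterion]\label{l:orbit}
Let $(\bx_n)_{n\geq1}$ be a sequence in $\bX$ such that
$\lim_{n\to\infty}\scal{\bx_m}{\bx_n}=0$ for every $m$. Set
$g(m,n):=\scal{\bx_{m+1}}{\bx_n-\bx_{n+1}}$, and suppose that
\begin{equation}\label{e:g}
(\forall m,n\geq1)\quad g(n,n)=0\quad\text{and}\quad g(m,n)+g(n,m)\leq0.
\end{equation}
Then $\bx_n\weakly\bzero$, $\by_n\weakly\bzero$, and some firmly nonexpansive
$\bT\colon\bX\to\bX$ satisfies \eqref{e:orbit}.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $g(n,n)=0$ gives $\|\bx_{n+1}\|\leq\|\bx_n\|$. The sequence
is therefore bounded, so $\scal{\bz}{\bx_n}\to0$ for all $\bz$ in its closed
linear span. Hence $\bx_n\weakly\bzero$. It follows that $\by_n\weakly\bzero$
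and that $\bzero\in\bC:=\cconv\{\bx_n\}_{n\geq2}$.

Consider the assignments $\bx_n\mapsto\bx_{n+1}$ and $\bzero\mapsto\bzero$. The
inner product in \eqref{e:firm} equals $-g(m,n)-g(n,m)\geq0$ for the pair
$\bx_m,\bx_n$, and it equals $g(n,n)=0$ for the pair $\bx_n,\bzero$. Since
\eqref{e:firm} forces equal points to have equal images, we have defined a firmly
nonexpansive mapping. Fact~\ref{f:ext} extends it to $\bT\colon\bX\to\bX$ with
$\cran\bT=\bC$.

Finally, let $\bz\in\Fix\bT$, so that $\bz\in\bC$. Because $g(n,n)=0$,
inequality \eqref{e:firm} for the pair $\bx_n,\bz$ reads
$\scal{\bz}{\bx_n}\leq\scal{\bz}{\bx_{n+1}}$. These numbers tend to $0$, so none
of them is positive. Thus $\scal{\bz}{\cdot}\leq0$ on $\bC$, and in particular
$\|\bz\|^2\leq0$.
\end{proof}

\section{The sequence}\label{s:seq}

The candidate found in Section~\ref{s:motiv} is
\begin{empheq}[box=\bluebox]{equation}\label{e:xn}
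\bx_n:=c_n\bp_n,\quad\text{where}\quad c_1:=1\;\;\text{and}\;\;
c_{n+1}:=\frac{2n+1}{2n}\,c_n.
\end{empheq}
In $L^2[0,1]$, these are the successive terms of the binomial series of
$(1-t)^{-3/2}$.

\begin{proposition}\label{p:seq}
The sequence \eqref{e:xn} satisfies the hypotheses of Lemma~\ref{l:orbit}, and
$\|\bx_n\|^2$ decreases from $1$ to $2/\pi$.
\end{proposition}

\begin{proof}
By \eqref{e:hilbert} and \eqref{e:xn},
\begin{equation}\label{e:key}
\frac{g(m,n)}{c_{m+1}c_{n+1}}
=\frac{2n}{(2n+1)(m+n)}-\frac1{m+n+1}
=\frac{n-m}{(2n+1)(m+n)(m+n+1)}.
\end{equation}
Hence $g(n,n)=0$, and $g(m,n)+g(n,m)$ is a positive multiple of
\[
(n-m)\Big(\frac1{2n+1}-\frac1{2m+1}\Big)\leq0.
\]
This proves \eqref{e:g}. Next, $\|\bx_n\|^2=c_n^2/(2n-1)$, and so
$\|\bx_{n+1}\|^2=\big(1-\frac1{4n^2}\big)\|\bx_n\|^2$. By Wallis's product,
$\|\bx_n\|^2$ decreases from $1$ to
$\prod_{k\geq1}\big(1-\frac1{4k^2}\big)=2/\pi$. In particular,
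$c_n\leq\sqrt{2n-1}$, and therefore
$\scal{\bx_m}{\bx_n}=c_mc_n/(m+n-1)\to0$ as $n\to\infty$.
\end{proof}

\section{Main result}\label{s:main}

\begin{theorem}[iterates and Ces\`aro means that converge only weakly]\label{t:main}
Let $(\bx_n)_{n\geq1}$ be given by \eqref{e:xn}. Then some firmly nonexpansive
$\bT\colon\bX\to\bX$ satisfies
\[
(\forall n\geq1)\;\;\bx_n=\bT^{n-1}\bx_1,\qquad
\Fix\bT=\{\bzero\},\qquad
\cran\bT=\cconv\{\bx_n\}_{n\geq2}.
\]
Moreover, $\|\bx_1\|=1$, $\bx_n\weakly\bzero$, and $\by_n\weakly\bzero$, whereas
\begin{equation}\label{e:bound}
(\forall n\geq1)\quad
\|\by_n\|\geq\tfrac23\|\bx_n\|\geq\tfrac23\sqrt{2/\pi}>\tfrac12.
\end{equation}
\end{theorem}

\begin{proof}
In view of Proposition~\ref{p:seq} and Lemma~\ref{l:orbit}, only the first
inequality in \eqref{e:bound} needs proof. Since $(2n+1)c_n=2nc_{n+1}$, induction
gives $c_1+\dots+c_n=(2n+1)c_n/3$. Therefore
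\[
\|\by_n\|^2=\frac1{n^2}\sum_{i,j=1}^n\frac{c_ic_j}{i+j-1}
\geq\frac{(c_1+\dots+c_n)^2}{n^2(2n-1)}
\geq\frac49\cdot\frac{c_n^2}{2n-1}=\frac49\|\bx_n\|^2.\qedhere
\]
\end{proof}

\begin{remark}[comparison with earlier work]\
\begin{enumerate}[(i),itemsep=0pt]
\item Our proof shares with \cite{BT} the orthogonality condition $g(n,n)=0$ and
the extension step. The main work in \cite{BT} is to verify firm
nonexpansiveness along the orbit. This takes two exponential inequalities, three
mesh estimates, and a reduction to them
\cite[Proposition~4.1 and Lemmas~4.2, 5.4, 6.3]{BT}. Identity \eqref{e:key}
replaces all of these, and there is no curve, mesh, or small parameter to choose.
The lower bound for $\|\by_n\|$ in \cite[Example~7.4]{BT}, where also
$\|\bx_1\|=1$, is less than $\frac12$.
\item A second route was opened in \cite[Theorem~3.1]{BT2}: orbits of a proximal
mapping with a fixed point satisfy $\bx_n-\by_n\to\bzero$. Hence the means fail
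to converge strongly in every counterexample for proximal iterations, such as
G\"uler's \cite{Guler} or the one derived in \cite{BMR} from Hundal's example
\cite{Hundal}. The difficulty then lies in constructing that counterexample. The
simplified construction in \cite{BT2} uses a Gaussian curve, a height function
subject to differential inequalities, and an implicitly defined mesh. In return,
it needs no extension theorem and yields a proximal mapping, which
Theorem~\ref{t:main} does not. Because $\bx_n-\by_n\to\bzero$, this route cannot
produce Example~\ref{ex:three}(ii) or (iii) below.
\end{enumerate}
\end{remark}

\section{Gaussian orbits: means that stay away from zero, converge, or oscillate}
\label{s:gauss}

We now turn to the particular family studied in \cite{BT}. Given an orthonormal
sequence $(\mathbf{e}_k)_{k\geq0}$, the curve
$\bu(t)=\exp(-t^2)\sum_{k\geq0}(\sqrt2\,t)^k\mathbf{e}_k/\sqrt{k!}$ satisfies
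\[
(\forall s,t\geq0)\quad\scal{\bu(s)}{\bu(t)}=\exp\big(-(s-t)^2\big).
\]
Fix any curve with these inner products, and fix step sizes $d_n>0$ such that
\begin{empheq}[box=\bluebox]{equation}\label{e:mesh}
\sum_{n\geq1}d_n=+\infty,\quad\sum_{n\geq1}d_n^2<+\infty,\quad
(\forall n\geq1)\;\;\frac1{d_{n+1}}-\frac1{d_n}\geq4d_{n+1}.
\end{empheq}
Note that $(d_n)_{n\geq1}$ is decreasing. In place of the last condition,
\cite{BT} requires $d_1\leq1/8$ and $1/d_{n+1}-1/d_n\geq64d_n$, so every mesh
allowed there satisfies \eqref{e:mesh}. In this section,
\begin{empheq}[box=\bluebox]{equation}\label{e:gxn}
\bx_n:=\rho_n\bu(t_n),\quad\text{where}\quad t_n:=\sum_{k<n}d_k\;\;\text{and}\;\;
\rho_n:=\exp\Big(-\sum_{k<n}d_k^2\Big).
\end{empheq}
Thus $\|\bx_n\|=\rho_n$ decreases from $1$ to
$\rho_\infty:=\exp\big(-\sum_{k\geq1}d_k^2\big)>0$.

\subsection{The iterates}

\begin{theorem}[Gaussian orbits]\label{t:gauss}
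For the sequence \eqref{e:gxn}, some firmly nonexpansive $\bT\colon\bX\to\bX$
satisfies \eqref{e:orbit}. Moreover, $\bx_n\weakly\bzero$ and
$\by_n\weakly\bzero$, while $\inf_n\|\bx_n\|=\rho_\infty>0$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l:orbit}. Since $t_n\to\infty$, we have
$\scal{\bx_m}{\bx_n}\to0$ for each $m$. Let $m,n\geq1$, and set
$\tau:=t_{n+1}-t_{m+1}$ and $G:=\scal{\bx_{m+1}}{\bx_{n+1}}>0$. Then
\[
g(m,n)=\rho_{m+1}\rho_{n+1}\exp\big(d_n^2-(\tau-d_n)^2\big)-G
=G\big(\exp(2d_n\tau)-1\big).
\]
In particular, $g(n,n)=0$. Now let $m<n$, $\xi:=2d_n\tau>0$, and
$\eta:=2d_m\tau>0$. Telescoping in \eqref{e:mesh} gives
$1/d_n-1/d_m\geq4(d_{m+1}+\dots+d_n)=4\tau$, that is,
$\xi^{-1}-1\geq\eta^{-1}+1$. Hence $\xi<1$. As $\exp(s)\leq1/(1-s)$ for all
$s<1$, we conclude that
\[
\frac{g(m,n)+g(n,m)}{G}=\big(\exp(\xi)-1\big)+\big(\exp(-\eta)-1\big)
\leq\frac1{\xi^{-1}-1}-\frac1{\eta^{-1}+1}\leq0.\qedhere
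\]
\end{proof}

\subsection{The Ces\`aro means}

The two estimates below are essentially those of
\cite[Lemma~6.5 and Theorem~7.6]{BT}. Expressing both through the sequence
$(nd_n)_{n\geq1}$ turns them into a characterization, which makes the block
construction of \cite[Section~8]{BT} unnecessary.

\begin{proposition}\label{p:means}
Let $n\geq1$ and $m:=\lceil n/2\rceil$. The means of \eqref{e:gxn} satisfy
\begin{equation}\label{e:two}
\frac{\rho_\infty^2}{4}\exp\big(-(md_m)^2\big)\leq\|\by_n\|^2
\leq\frac1n+\frac{\sqrt\pi}{nd_n}.
\end{equation}
Consequently, $\by_n\to\bzero$ if and only if $nd_n\to\infty$, and
$\varliminf\|\by_n\|=0$ if and only if $(nd_n)_{n\geq1}$ is unbounded.
\end{proposition}

\begin{proof}
All terms of
$n^2\|\by_n\|^2=\sum_{i,j=1}^n\rho_i\rho_j\exp\big(-(t_i-t_j)^2\big)$ are
positive. At least $n^2/4$ of them have $i,j\geq m$, and for these
$|t_i-t_j|\leq(n-m)d_m\leq md_m$. This gives the lower bound. For the upper
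bound, note that $|t_i-t_j|\geq|i-j|d_n$ for all $i,j\leq n$. So for each $i$,
the sum over $j$ is at most
\[
1+2\sum_{k\geq1}\exp(-k^2d_n^2)\leq1+2\int_0^\infty\exp(-s^2d_n^2)\,ds
=1+\frac{\sqrt\pi}{d_n}.
\]
The equivalences follow from \eqref{e:two}, because $m=\lceil n/2\rceil$ tends
to infinity with $n$ and takes every positive integer value.
\end{proof}

\begin{example}[the three behaviours]\label{ex:three}
Each of the following choices satisfies \eqref{e:mesh}, so that
Theorem~\ref{t:gauss} applies to it.
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item If $d_n=\delta/n$ with $0<\delta\leq1/\sqrt2$, then
$\inf_n\|\by_n\|\geq\frac12\exp\big(-\delta^2(\pi^2+3)/6\big)$.
\item If $d_n=1/(16n^{3/4})$, then $\by_n\to\bzero$.
\item If $d_n=1/(16n^{3/4}b_n)$, where $b_n$ is the largest factorial not
exceeding $n^{1/4}$, then $0=\varliminf\|\by_n\|<\varlimsup\|\by_n\|$.
\end{enumerate}
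\end{example}

\begin{proof}
(i): The two series conditions are clear, and
$1/d_{n+1}-1/d_n=1/\delta\geq2\delta\geq4d_{n+1}$. Now insert $md_m=\delta$ and
$\rho_\infty=\exp(-\delta^2\pi^2/6)$ into \eqref{e:two}.

(ii)\&(iii): Put $b_n:=1$ in case (ii). In both cases, $(b_n)_{n\geq1}$ is
nondecreasing and $1\leq b_n\leq n^{1/4}$. Thus $n^{-1}\leq16d_n\leq n^{-3/4}$,
which gives the series conditions, and
\[
\frac1{d_{n+1}}-\frac1{d_n}\geq16\big((n+1)^{3/4}-n^{3/4}\big)
\geq12(n+1)^{-1/4}\geq4d_{n+1}.
\]
The quantity $16nd_n=n^{1/4}/b_n$ tends to infinity in case (ii). In case (iii),
it equals $1$ when $n=(k!)^4$ and $k$ when $n=(k\cdot k!)^4$, so it is unbounded
but does not tend to infinity. Proposition~\ref{p:means} completes the proof.
\end{proof}

Theorem~\ref{t:gauss} contains \cite[Theorem~7.1]{BT}, and
Proposition~\ref{p:means} contains \cite[Theorem~7.6]{BT}. The three parts of
Example~\ref{ex:three} give the conclusions of
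\cite[Example~7.4, Example~7.7, and Section~8]{BT}, respectively.

\end{document}
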